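# Structure identification in geographically weighted quantile regression with independent covariates and arbitrarily dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially dependent errors can make the slopes of a stationary quantile regression appear to vary over space. We determine what can still be learned from one realization when the error dependence is unrestricted. We assume that the $n$ sites form a planar lattice and that the covariates are bounded, centred, non-degenerate, independent across sites and independent of the errors. We also assume that the linear model holds at all quantile levels without crossing, and that the slopes at a given baseline response are $s$-Hölder in space, $s\ge1$.

For continuous coefficients with dominated baseline densities, non-stationarity can be distinguished from dependence exactly when quantile planes at different locations cross. Up to logarithmic factors, the minimax rate for detecting such crossing is $n^{-s/(2s+1)}$, and the minimax rate for recovering the realized slopes of all sites in weighted $L^q$ loss is $\max\{n^{-s/(2s+2)},n^{-1/(2q)}\}$. The second term is caused by dependence. With at least two covariates, the minimax rate for separating zero, constant and heterogeneous slopes is $n^{-s/(2s+2)}$, again up to logarithms. The upper bounds need no mixing, moment or density condition on the errors.

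**Keywords:** Geographically weighted quantile regression; Spatial non-stationarity; Spatial dependence; Quantile crossing; Structure identification; Minimax rate

## 1. Introduction

Geographically weighted quantile regression (GWQR) (Chen et al., 2012) lets the coefficients of a linear quantile regression depend on location. When the model holds at every quantile level, it can be written as

$$Y_i=\beta_0(V_i,u_i)+X_i^{T}\beta(V_i,u_i),\qquad i=1,\dots,n,\tag{1}$$

where $u_i$ is a location in the plane, $X_i\in\mathbb R^p$ holds the explanatory variables, and the unobserved quantile level $V_i$ is uniform on $(0,1)$. Dependence between the errors is dependence between $V_1,\dots,V_n$.

Wang, Xu and Yan (2018) asked which coefficients of such a model vary over space, which are constant and which are zero, and proposed a group lasso to decide. Spatially varying quantile coefficients have also been studied by Reich et al. (2011) and Kim et al. (2025). Hallin et al. (2009) and Lu et al. (2014) developed local quantile regression for mixing random fields. As far as we know, the existing rate theory for these models relies on errors that are independent or weakly dependent.

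However, dependence need not weaken when a bounded region is sampled more densely, and it is an old observation that dependence can imitate heterogeneity (Bartlett, 1964). In quantile regression this affects the slopes as well as the intercept. Chen and Tokdar (2021) combined spatially constant coefficients with a Gaussian copula for the $V_i$. They noted that, given the Gaussian field, their model is a spatially varying quantile regression with independent errors. A method that is consistent under independence can therefore report variation in coefficients that do not vary.

We study (1) with no restriction on the joint law of the $V_i$. The key is quantile crossing, which Wang, Xu and Yan raise in their closing discussion. Absence of crossing at each location makes estimation possible, and crossing between locations is the evidence for non-stationarity that survives dependence.

Our conditions are a lattice design; bounded, centred, non-degenerate covariates independent of each other and of the $V_i$; and non-crossing slopes of spatial smoothness $s\ge1$. Under these conditions we prove the following, with all rates understood up to logarithmic factors.

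1. A continuous GWQR model with dominated baseline densities and independent errors can be consistently distinguished from all stationary models with dependent errors if and only if two of its quantile planes cross.
2. The realized slopes $\beta(V_i,u_i)$ can be recovered, however rough they are as a spatial field. The minimax weighted fraction of sites with error above $A$ is $n^{-1/2}A^{-1-1/s}$, for $A$ between $n^{-s/(2s+2)}$ and a small constant.
3. Zero, constant and heterogeneous slopes can be separated at the rate $n^{-s/(2s+2)}$, which is optimal for $p\ge2$.
4. Crossing can be detected at the faster rate $n^{-s/(2s+1)}$, which is optimal even for independent Gaussian errors.

Our procedures require residual signs to be unrelated to the covariates. This principle comes from rank-preserving and instrumental quantile models (Robins and Tsiatis, 1991; Chernozhukov and Hansen, 2005), and is related to tests of rank similarity (Frandsen and Lefgren, 2018). Multiscale sign constraints appear in Dümbgen and Kovac (2009). For one binary covariate, the function that we estimate is equivalent to the conditional quantile comparator of Givens et al. (2024). Their bounds use independent sampling, a density bounded below and a smooth contrast of conditional distribution functions, none of which is available here.

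Section 2 describes the model. Section 3 gives the procedures and their theoretical properties. Section 4 contains two examples and Section 5 concludes. All proofs are in Appendix A.

## 2. Geographically weighted quantile regression model with dependent errors

### 2.1. Model and notations

We observe $(Y_i,X_i,u_i)$, $i=1,\dots,n$, from (1), where $u_i\in\mathcal S=[0,1]^2$ and $\beta_0(\cdot,u)$ is non-decreasing. The model is *stationary* if neither $\beta_0$ nor $\beta$ depends on $u$.

We write $|\cdot|$ for the Euclidean norm. Let $\mathcal Q$ be the set of dyadic squares in $\mathcal S$ of side at least $n^{-1/2}$. We write $i\in Q$ for $u_i\in Q$, and $m_Q$ for the number of sites in $Q$.

For $s\ge1$ and $k=\lceil s\rceil-1$, the Hölder ball $H(s,L)$ consists of the maps $\mathcal S\to\mathbb R^p$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$.

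### 2.2. Quantile planes and baselines

Each pair $(\tau,u)$ defines a *quantile plane* $x\mapsto\beta_0(\tau,u)+x^T\beta(\tau,u)$. The covariates will lie in the unit ball. Fix $\kappa\in(0,1)$, and say that two distinct planes *cross* if they meet in the open ball of radius $1/\kappa$. Thus $t+x^Tb$ and $t'+x^Tb'$ cross exactly when

$$|b-b'|>\kappa|t-t'|.\tag{2}$$

If the planes at a location do not cross, their slope is a $\kappa$-Lipschitz function of their intercept:

$$\beta(\tau,u)=g(\beta_0(\tau,u),u).\tag{3}$$

The function $g$ records which planes occur at each location, but not which quantile levels label them. Define the *baseline* $T_i=\beta_0(V_i,u_i)$ and the *realized slope* $B_i=\beta(V_i,u_i)$. Model (1) becomes

$$Y_i=T_i+X_i^TB_i,\qquad B_i=g(T_i,u_i).\tag{4}$$

Since $\beta_0$ and the copula are unrestricted, $(T_1,\dots,T_n)$ can have any joint law.

Let $\mathcal G$ be the set of $g:\mathbb R\times\mathcal S\to\mathbb R^p$ such that

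$$g(t,\cdot)\in H(s,L),\qquad |g(t,u)-g(t',u)|\le\kappa|t-t'|\qquad\text{for all }t,t',u.$$

Let $\mathcal G_0$ consist of the members of $\mathcal G$ that do not depend on $u$. To avoid tail conditions, we weight sites by $w(t)=(1+t^2)^{-1}$. The weight changes only constants if the baselines are bounded. We measure estimation error and non-stationarity by

$$\|\widehat B-B\|_q^q=\frac1n\sum_{i=1}^n w(T_i)|\widehat B_i-B_i|^q,\qquad \Delta_n=\inf_{g_0\in\mathcal G_0}\frac1n\sum_{i=1}^n w(T_i)|B_i-g_0(T_i)|.$$

So $\Delta_n$ is the distance from the realized planes to a single non-crossing family. Finally, put

$$\delta_n=n^{-s/(2s+2)},\qquad r_n=n^{-s/(2s+1)}.$$

## 3. The balancing method

### 3.1. Estimation and selection

Call $\widehat g\in\mathcal G$ *balanced* if

$$\Big|\sum_{i\in Q}X_i\,\mathbf 1\{Y_i\le t+X_i^T\widehat g(t,u_i)\}\Big|\le\sqrt{m_Q}\,\log n\qquad\text{for all }t\in\mathbb R,\ Q\in\mathcal Q.\tag{5}$$

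Our estimator is any balanced $\widehat g$, or $\widehat g=0$ if there is none. By construction, its planes do not cross at any one location. Let $\widehat T_i$ be the unique solution $t$ of $Y_i=t+X_i^T\widehat g(t,u_i)$, and let $\widehat B_i=\widehat g(\widehat T_i,u_i)$.

For the $j$th slope define

$$\mu_j=\frac1n\sum_i w(T_i)|B_{ij}|,\qquad \nu_j=\min_{b\in\mathbb R}\frac1n\sum_i w(T_i)|B_{ij}-b|.$$

The index sets of zero, non-zero constant and heterogeneous slopes are

$$\mathcal A_Z=\{j:\mu_j=0\},\qquad\mathcal A_C=\{j:\mu_j>0=\nu_j\},\qquad\mathcal A_H=\{j:\nu_j>0\}.$$

A heterogeneous slope may vary with location, with the quantile level, or with both. To estimate the sets, compute $\widehat\mu_j$ and $\widehat\nu_j$ from $(\widehat T_i,\widehat B_i)$, and set to zero those that are at most $\delta_n\log^2n$.

### 3.2. A test of stationarity

For $t\in\mathbb R$, $b\in\mathbb R^p$ and a dyadic side length $\ell\ge n^{-1/2}$, let

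$$W_i=X_i\mathbf 1\{Y_i\le t+X_i^Tb\},\qquad U_\ell(t,b)=\sum_{Q\text{ of side }\ell}\ \sum_{i,k\in Q,\ i\ne k}W_i^TW_k.$$

The plane $(t,b)$ is *excluded* if $U_\ell(t,b)>n\ell\log^2n$ for some $\ell$. Let $\mathcal T=n^{-2}\mathbb Z\cap[-n,n]$, and let $[b]$ denote $b$ rounded to $n^{-4}\mathbb Z^p$.

The test rejects stationarity if, for every $g_0\in\mathcal G_0$, more than $n$ of the planes $(t,[g_0(t)])$, $t\in\mathcal T$, are excluded. It does not depend on $s$.

### 3.3. Theoretical properties

Fix $p\ge1$, $s\ge1$, $L>0$, $\kappa\in(0,1)$ and $\lambda\in(0,1/(3p)]$. Let $\mathcal P$ be the set of models (1) satisfying the following conditions.

**(C1)** $n$ is a power of 4, and the sites are the centres of the dyadic squares of side $n^{-1/2}$.

**(C2)** $X_1,\dots,X_n$ are independent of each other and of $(V_1,\dots,V_n)$. They satisfy $|X_i|\le1$, $EX_i=0$ and $EX_iX_i^T\succeq\lambda I$.

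**(C3)** Relation (3) holds for some $g\in\mathcal G$.

Positive constants $c,C$ may change from line to line. They depend only on $p,s,L,\kappa,\lambda$ and on other quantities declared fixed. Statements hold for all $n$ above a threshold with the same dependence.

**Remark 1.** Some condition like (C2) is needed, because every $g\in\mathcal G$ fits the data exactly for suitable baselines. Condition (C3) holds with an arbitrary intercept if the slopes are free of $\tau$ and belong to $H(s,L)$. It also holds, for large enough $L$, if $\beta_0=m(u)+q_0(\tau)$ and $\beta=\gamma(q_0(\tau),u)$, where $m$ and $\gamma$ have bounded derivatives of orders $0,\dots,\lceil s\rceil$ and $\gamma$ is $\kappa$-Lipschitz in its first argument.

**Theorem 1 (Crossing Criterion).** *Suppose that (C1)–(C3) hold for a fixed pair $(\beta_0,\beta)$ that is continuous in $(\tau,u)$.*

*(a) Suppose that no two quantile planes cross, whatever their levels and locations. Suppose also that the baselines have densities bounded by $\Lambda f$, for a probability density $f$ and some $\Lambda>1$. Then for every copula there is a stationary model $P^*\in\mathcal P$ such that the law $P$ of the data satisfies $P\le\Lambda P^*$. Hence every test of level $\alpha$ over the stationary models in $\mathcal P$ has power at most $\Lambda\alpha$.*

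*(b) Suppose that two quantile planes cross and that the $V_i$ are independent. Then the power of the test in Section 3.2 tends to one, while its level over all stationary models in $\mathcal P$ is at most $n^{-2}$.*

More generally, by Lemma 1 below, dependence can imitate any relabelling of the quantile levels that changes the baseline densities by a bounded factor. The next theorem shows that the realized planes themselves can be recovered.

**Theorem 2 (Estimation).** *Suppose that (C1)–(C3) hold.*

*(a) With probability at least $1-n^{-2}$, a balanced function exists, and every balanced function satisfies*

$$\frac1n\sum_i w(T_i)\mathbf 1\{|\widehat B_i-B_i|>A\}\le C\,n^{-1/2}A^{-1-1/s}\log^2n\qquad\text{for all }A>0.\tag{6}$$

*(b) For $\delta_n\le A\le c$, every estimator $\widetilde B$ satisfies*

$$\sup_{P\in\mathcal P}E\,\frac1n\sum_i w(T_i)\mathbf 1\{|\widetilde B_i-B_i|>A\}\ge c\,n^{-1/2}A^{-1-1/s}.$$

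*This remains true if each $T_i$ is required to be uniform on $[-5,5]$.*

*(c) For fixed $q\in[1,\infty)$ and $\rho_{n,q}=\max\{\delta_n,n^{-1/(2q)}\}$,*

$$c\,\rho_{n,q}\le\inf_{\widetilde B}\sup_{P\in\mathcal P}\big(E\|\widetilde B-B\|_q^q\big)^{1/q}\le C\rho_{n,q}\log^3n.$$

*(d) Suppose in addition that the $T_i$ are independent, take values in a fixed bounded interval, and have densities above a fixed positive constant there. Then $\max_i|\widehat B_i-B_i|\le C\delta_n\log n$ with probability tending to one.*

The rate $\delta_n$ is the classical rate for estimating a surface from independent data (Stone, 1982). Dependence therefore costs at most logarithms when $q\le1+1/s$, and a power of $n$ when $q>1+1/s$. Parts (b) and (d) both cover uniform baselines, so this loss is due to the copula alone. It arises because dependence can leave a range of baselines nearly empty. A similar mechanism produces the rate $n^{-1/(2q)}$ for empirical measures in Wasserstein distance (Bobkov and Ledoux, 2019).

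**Theorem 3 (Selection).** *Suppose that (C1)–(C3) hold.*

*(a) Outside an event of probability at most $n^{-2}$, the rule of Section 3.1 recovers $\mathcal A_Z,\mathcal A_C,\mathcal A_H$ whenever all non-zero $\mu_j$ and $\nu_j$ are at least $2\delta_n\log^2n$.*

*(b) If $p\ge2$, every test of the hypothesis that the second slope vanishes satisfies*

$$\sup_{P\in\mathcal P:\,g_2\equiv0}P(\text{reject})+\sup_{P\in\mathcal P}P(\text{accept},\ \nu_2\ge c\,\delta_n/\log n)\ge1/3.$$

**Theorem 4 (Detection).** *Suppose that (C1)–(C3) hold.*

*(a) The test of Section 3.2 satisfies*

$$\sup_{P\in\mathcal P:\,g\in\mathcal G_0}P(\text{reject})\le n^{-2},\qquad\sup_{P\in\mathcal P}P(\text{accept},\ \Delta_n\ge r_n\log^2n)\le n^{-2}.$$

*(b) Every test satisfies*

$$\sup_{P\in\mathcal P:\,g\in\mathcal G_0}P(\text{reject})+\sup_{P\in\mathcal P}P(\text{accept},\ \Delta_n\ge c\,r_n)\ge1/3,$$

*even if the baselines are known to be independent standard normal variables.*

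**Remark 2.** Since $r_n$ is polynomially smaller than $\delta_n$, detecting non-stationarity is strictly easier over $\mathcal P$ than classifying an individual slope when $p\ge2$. Theorem 3(b) uses two covariates that are uncorrelated but dependent, and slopes that oscillate quickly in $\tau$. Stronger assumptions on either point might permit faster selection.

## 4. Examples

### 4.1. Variation that cannot be established

Let $\beta_0(\tau,u)=m(u)+\Phi^{-1}(\tau)$ and $\beta=g_0(\beta_0)$. Here $\Phi$ is the standard normal distribution function, $m$ is continuous and non-constant, and $g_0\in\mathcal G_0$ has strictly monotone coordinates. Every coefficient varies over space at every quantile level, but no planes cross.

Integrating the upper envelope of the baseline densities shows that Theorem 1(a) applies with

$$\Lambda=1+\frac{\max m-\min m}{\sqrt{2\pi}}.$$

If $m$ has range $2.5$, a 5% test that is valid under all dependence has power below 10%, however large the sample.

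### 4.2. Twice differentiable surfaces

For $s=2$, the smoothness considered by Wang, Xu and Yan, the minimax rates over $\mathcal P$ are as follows, up to logarithms.

| Problem | Rate |
|---|---|
| Detecting non-stationarity | $n^{-2/5}$ |
| Classifying individual slopes ($p\ge2$) | $n^{-1/3}$ |
| Weighted mean absolute error of the realized slopes | $n^{-1/3}$ |
| Weighted root mean squared error of the realized slopes | $n^{-1/4}$ |

When the slopes do not depend on $\tau$, as in their simulation models, $\mathcal A_H$ is the set of slopes that vary over the sites. Theorem 3 then recovers their three classes of slopes under (C1)–(C3) and its separation condition, for an arbitrary intercept and an arbitrary error field.

## 5. Conclusions and discussions

With unrestricted error dependence, a spatially varying coefficient map at a fixed quantile level is not by itself evidence of non-stationarity. Under (C1)–(C3), the data do determine the realized quantile planes and whether they cross, at the rates obtained above.

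The main restriction is (C2), which requires covariates that are independent across sites and have a known mean. Strongly dependent covariates need a different analysis. The estimator is defined by a non-convex feasibility problem, and we have given neither an efficient algorithm nor a study of its finite-sample behaviour. Finally, the proofs use dimension two, where the noise level $\sqrt{m_Q}$ of a square is proportional to its side. The rates in higher dimensions and the exact logarithmic factors remain open.

## Appendix A. Proofs

### A.1. Three lemmas

Put $a=\lambda/8$ and $\theta=(1-\kappa)a^2/4$. For a unit vector $e$, (C2) gives $E(e^TX_i)_+=\frac12E|e^TX_i|\ge\lambda/2$. Since $e^TX_i\le1$, it follows that

$$P(e^TX_i\ge2a)\ge2a.\tag{7}$$

We also use $|(\log w)'|\le1$, which makes $w(t)$ and $w(t')$ comparable when $|t-t'|$ is bounded.

**Lemma 1.** *Suppose that $T_i$ has density $f_i\le\Lambda f_i^*$, where the $f_i^*$ are probability densities and $\Lambda>1$. Then some random vector $T^*$ has marginal densities $f_i^*$ and satisfies $\mathrm{law}(T)\le\Lambda\,\mathrm{law}(T^*)$.*

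*Proof.* With probability $1/\Lambda$ take $T^*=T$. Otherwise draw independent coordinates with densities $(\Lambda f_i^*-f_i)/(\Lambda-1)$. ∎

The next lemma shows that a wrong slope unbalances the signs in a definite direction, wherever the baseline lies.

**Lemma 2.** *Fix $i$, $t$ and $b$. Put $D=b-g(t,u_i)$ and*

$$\sigma_i=\mathbf 1\{Y_i\le t+X_i^Tb\}-\mathbf 1\{T_i\le t\}.$$

*If $D=0$, then $\sigma_i=0$. If $\sigma_i\ne0$, then $(1-\kappa)|T_i-t|\le|D|$. If $|D-Re|\le\theta R$ for a unit vector $e$ and some $R>0$, then*

$$\sigma_ie^TX_i\ge\mathbf 1\{|T_i-t|\le aR/4\}\,\big(a\mathbf 1\{\epsilon_ie^TX_i\ge a\}-\theta\big),\tag{8}$$

*where $\epsilon_i=1$ if $T_i>t$ and $\epsilon_i=-1$ otherwise.*

*Proof.* Let $r=Y_i-t-X_i^Tg(t,u_i)$. By (4) and the Lipschitz condition, $r$ is $T_i-t$ times a number in $[1-\kappa,1+\kappa]$. Hence

$$\sigma_i=\mathbf 1\{r\le X_i^TD\}-\mathbf 1\{r\le0\}.$$

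If $\sigma_i\ne0$, then $\sigma_iX_i^TD\ge|r|\ge(1-\kappa)|T_i-t|$. This proves the first two claims.

Now let $|D-Re|\le\theta R$. If $\sigma_i\neq0$, the last inequality gives

$$\sigma_ie^TX_i\ge(1-\kappa)|T_i-t|/R-\theta.$$

So $\sigma_ie^TX_i$ is always at least $-\theta$, and it is non-negative if $|T_i-t|>aR/4$. Finally, suppose that $|T_i-t|\le aR/4$ and $\epsilon_ie^TX_i\ge a$. Then

$$\epsilon_iX_i^TD\ge(a-\theta)R>aR/2\ge|r|,$$

so $\sigma_i=\epsilon_i$ and $\sigma_ie^TX_i\ge a$. ∎

To sum (8) we need squares on which the error has nearly constant size and direction. The next lemma shows that few squares suffice. It is related to regularity estimates for roots of smooth functions (Ghisi and Gobbino, 2013).

**Lemma 3.** *Let $D\in H(s,3L)$ and $0<A\le1/2$. The set $\{|D|\ge A\}$ is covered by a family $\mathcal W$ of non-overlapping dyadic squares with the following properties.*

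*(i) For each $Q\in\mathcal W$ we have $R_Q:=\sup_Q|D|\ge A$, and $|D-R_Qe_Q|\le\theta R_Q$ on $Q$ for some unit vector $e_Q$.*

*(ii) All sides are at least $cA$, and at most $CA^{-1/s}/\ell$ of the squares have side $\ell$.*

*Proof.* Write $\mathrm{osc}_QD=\sup_{u,v\in Q}|D(u)-D(v)|$. Call a dyadic square *good* if

$$\mathrm{osc}_QD\le\theta\max(A,\sup_Q|D|),$$

and *bad* otherwise. Since $D$ is Lipschitz, all squares of side at most $cA$ are good. The maximal good squares therefore partition $\mathcal S$, and their sides are at least a constant times $A$. Let $\mathcal W$ consist of those that meet $\{|D|\ge A\}$. For (i), take $R_Qe_Q$ to be the value of $D$ at a maximizer of $|D|$ on the closure of $Q$.

Every member of $\mathcal W$ other than $\mathcal S$ has a bad parent, so it remains to count the bad squares of side $\ell$. Choose a dyadic $h\asymp A^{1/s}$ so small that, on every dyadic square $S$ of side $h$, a Taylor polynomial $P$ of degree less than $s$ satisfies $|D-P|\le\theta A/8$. If $\ell\ge h$, there are only $\ell^{-2}\le1/(h\ell)$ squares of side $\ell$ in total.

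Let $\ell<h$, and let $Q\subset S$ be bad of side $\ell$. Then $\mathrm{osc}_QP>(\theta/2)\sup_Q|P|$. Hence some coordinate $F$ of $P$ and one of its first partial derivatives $\partial F$ satisfy

$$\ell\sup_Q|\partial F|>c\sup_Q|F|.$$

By equivalence of norms on polynomials of bounded degree, $|\partial F|$ is at least half its supremum over $Q$ on a subset of $Q$ of area at least $c\ell^2$. This subset lies in

$$E_{F,\partial}=\{u\in S:|\partial F(u)|>c'|F(u)|/\ell\}.$$

Consider a line in the direction of differentiation. If $F$ is constant on it, the line misses $E_{F,\partial}$. Otherwise $|\partial F/F|\le\sum_k|x-z_k|^{-1}$ along the line, where the $z_k$ are the fewer than $s$ complex roots of the restriction of $F$. The line therefore meets $E_{F,\partial}$ in length at most $C\ell$.

By Fubini's theorem, the $2p$ sets $E_{F,\partial}$ have total area at most $Ch\ell$. Thus $S$ contains at most $Ch/\ell$ bad squares of side $\ell$. Summing over the $h^{-2}$ choices of $S$ proves (ii). ∎

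### A.2. Proof of Theorem 1

(a) By (2), $\beta=g_0(\beta_0)$ for a single $\kappa$-Lipschitz function $g_0$, bounded by $L$, on the set of attained intercepts. Extend $g_0$ by continuity, by linear interpolation across gaps, and by constants beyond any endpoints. Then $g_0\in\mathcal G_0$.

Apply Lemma 1 with $f_i^*=f$, taking $T^*$ independent of the covariates, and set $Y_i^*=T_i^*+X_i^Tg_0(T_i^*)$. This is a stationary model whose intercept is the quantile function of $f$. Its law satisfies $P\le\Lambda P^*$.

(b) By continuity, (2) holds with a fixed margin between all planes indexed by two disjoint neighbourhoods in $(0,1)\times\mathcal S$, on which $\beta_0$ is bounded. With probability tending to one, each neighbourhood contains a fixed positive fraction of the points $(V_i,u_i)$. Pair these points across the two neighbourhoods. For each pair $(i,k)$ and each $g_0\in\mathcal G_0$,

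$$|B_i-g_0(T_i)|+|B_k-g_0(T_k)|\ge|B_i-B_k|-\kappa|T_i-T_k|\ge c.$$

So $\Delta_n$ is bounded away from zero with probability tending to one. The claim follows from Theorem 4(a), whose proof does not use Theorem 1. ∎

### A.3. Proof of Theorem 2

**Part (a).** Condition on the baselines. There are at most $Cn^3$ pairs $(Q,J)$ with $Q\in\mathcal Q$ and $J=\{i\in Q:T_i\in I\}$ for some interval $I$. Apply Hoeffding's inequality to each pair, using (7) on a finite $a$-net of the unit sphere. With probability at least $1-Cn^3e^{-c\log^2n}\ge1-n^{-2}$, all such pairs and all unit vectors $e$ satisfy

$$\Big|\sum_{i\in J}X_i\Big|\le\sqrt{m_Q}\log n,\qquad\#\{i\in J:e^TX_i\ge a\}\ge2a\,\#J-\sqrt{m_Q}\log n.\tag{9}$$

The rest of the argument is deterministic on this event. By Lemma 2 and (9), the true $g$ is balanced.

Let $\widehat g$ be any balanced function, and put $D=\widehat g-g$. Suppose that $|D(t,\cdot)-Re|\le\theta R$ on some $Q\in\mathcal Q$, and let

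$$N=\#\{i\in Q:|T_i-t|\le aR/4\}.$$

Sum (8) over $i\in Q$, with $b=\widehat g(t,u_i)$ at site $i$. The left side is at most $2\sqrt{m_Q}\log n$, because both functions are balanced. Apply (9) separately to the baselines above $t$ and to those at or below $t$. The right side is then at least $(2a^2-\theta)N-2a\sqrt{m_Q}\log n$. Therefore

$$N\le C\sqrt{m_Q}\log n.\tag{10}$$

Let $n^{-1/2}\log n\le A\le1/2$, and apply Lemma 3 to $D(t,\cdot)$. The squares belong to $\mathcal Q$ and have at most $C\log n$ different sides. A square of side $\ell$ has $\sqrt{m_Q}=\sqrt n\,\ell$. Summing (10) over $\mathcal W$ gives, for every $t$,

$$\#\{i:|D(t,u_i)|\ge A,\ |T_i-t|\le aA/4\}\le C\sqrt n\,A^{-1/s}\log^2n.\tag{11}$$

The function $D$ is 2-Lipschitz in $t$. A site with $|D(T_i,u_i)|\ge2A$ is thus counted in (11) for every $t$ within $aA/4$ of $T_i$. Multiplying (11) by $w(t)$ and integrating over $\mathbb R$ yields

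$$A\sum_iw(T_i)\mathbf 1\{|D(T_i,u_i)|\ge2A\}\le C\sqrt n\,A^{-1/s}\log^2n.$$

Next, $\widehat T_i-T_i=-X_i^T(\widehat B_i-B_i)$ and $|\widehat B_i-B_i|\le\kappa|\widehat T_i-T_i|+|D(T_i,u_i)|$. Hence

$$(1-\kappa)|\widehat B_i-B_i|\le|D(T_i,u_i)|.\tag{12}$$

This proves (6), after rescaling $A$ by a constant, over the stated range. For smaller $A$ the bound is trivial. For larger $A$ it follows by enlarging $C$, because $|\widehat B_i-B_i|\le2L$.

**Part (b).** Let the coordinates of $X_i$ be independent and uniform on $\{\pm x_0\}$, where $x_0=p^{-1/2}$. Put

$$\omega=c_1n^{-1/2}A^{-1-1/s},$$

with $c_1\le1$ to be chosen. Since $A\ge\delta_n$, we have $\omega\le1$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-2,2]$ and zero outside $[-3,3]$. Let $\mathcal F_\alpha$ be the time-$\alpha$ flow of the vector field $\chi=\omega+(1-\omega)\chi_0$, and put $z(\zeta)=\mathcal F_\zeta(0)$. Then $z$ is an increasing bijection with

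$$z'\ge\omega,\qquad z(\zeta)=\zeta\ \text{ for }|\zeta|\le2,\qquad|z(\zeta)|\le3+\omega|\zeta|.$$

For $|\alpha|\le1$, define $G$ by

$$G\Big(\frac{\mathcal F_\alpha(x)+\mathcal F_{-\alpha}(x)}2,\ \alpha\Big)=\frac{\mathcal F_\alpha(x)-\mathcal F_{-\alpha}(x)}{2x_0}.$$

The derivatives of $\chi$ are bounded uniformly in $\omega$. So are the derivatives of positive order of $(\alpha,x)\mapsto\mathcal F_\alpha(x)$, and $\partial_x\mathcal F_\alpha\ge c$. By the inverse function theorem, each derivative of $G$ is bounded uniformly in $\omega$. Since $G(t,0)=0$, we also have $|G|+|\partial_tG|\le C|\alpha|$.

Let $\varphi:\mathcal S\to[0,1]$ be smooth, supported in the interior of $\mathcal S$, and equal to one on $[1/4,3/4]^2$. Write $\varphi_Q$ for its rescaled copy on a square $Q$. Choose a dyadic $h\in[KA^{1/s},2KA^{1/s})$. For bits $\eta_Q\in\{0,1\}$ indexed by the squares of side $h$, set

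$$\alpha(u)=3A\sum_Q\eta_Q\varphi_Q(u),\qquad g(t,u)=G(t,\alpha(u))\,e_1,$$

where $e_1$ is the first coordinate vector. The spatial derivatives of $g$ of order $k\le\lceil s\rceil$ are at most $CAh^{-k}$. Thus $g\in\mathcal G$ if $K$ is a large constant and $A\le c$.

Let the $\zeta_i$ be independent with density $\omega f(\omega\zeta)$, where $f(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$. Take

$$T_i=\tfrac12\{z(\zeta_i+\alpha(u_i))+z(\zeta_i-\alpha(u_i))\}.$$

Then $Y_i=z(\zeta_i\pm\alpha(u_i))$, with the sign of $X_{i1}$. The function $\sqrt f$ is Lipschitz with compact support. Two models that differ in a single bit $\eta_Q$ are therefore at squared Hellinger distance at most

$$Cnh^2(\omega A)^2\le CK^2c_1^2.$$

Choose $c_1$ so that their laws $P_0,P_1$ are within $1/2$ in total variation.

Let $N_Q$ count the sites in the central quarter of $Q$ that have $|Y_i|\le1$. At each of them, if $A\le1/6$, we have $w(T_i)\ge1/5$ and $B_i=3A\eta_Qe_1/x_0$. No estimate is within $A$ of both possible values of $B_i$. Hence the two expected weighted error counts in $Q$ sum to at least

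$$\tfrac15\int N_Q\,d(P_0\wedge P_1).$$

Under $P_0$, $N_Q$ is binomial with mean at least $cm_Q\omega\ge c\sqrt n\,A^{1/s-1}\to\infty$. The integral is therefore at least $cm_Q\omega$. Averaging over all bits and summing over $Q$ gives the lower bound $c\omega$.

In these models $T_i\in[-5,5]$. Its density is at most one, because $dT_i/d\zeta_i\ge\omega$. Lemma 1 with $\Lambda=10$ gives models with the same $g$, uniform baselines, and at least one tenth of the risk.

**Part (c).** For the lower bound, use (b) with $A=\delta_n$ and with $A=c$. For the upper bound, (6) gives

$$\|\widehat B-B\|_q^q\le\int_0^{2L}qA^{q-1}\min\{1,Cn^{-1/2}A^{-1-1/s}\log^2n\}\,dA.\tag{13}$$

If $q<1+1/s$, this is at most $C\{\delta_n(\log n)^{2s/(s+1)}\}^q$. Otherwise it is at most $Cn^{-1/2}\log^3n$. The exceptional event contributes at most $(2L)^qn^{-2}$.

**Part (d).** Let $A=\delta_n\log n$, and let $I$ be the interval containing the baselines. Work on the event (9), and suppose that $|D(t,u_0)|\ge A$ for some $t\in I$ and some $u_0$.

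Take $S\ni u_0$ and $P$ as in the proof of Lemma 3. Let $Re$ be a value of $P$ of largest norm on the closure of $S$, so that $R\ge A/2$. By equivalence of norms, $|P-Re|\le\theta R/2$ on a dyadic square $Q\subset S$ whose side is a fixed fraction of $h$. Hence $|D(t,\cdot)-Re|\le\theta R$ on $Q$, and

$$m_QA^2\asymp(\log n)^{2+2/s}.$$

Partition $I$ into intervals of length between $aA/32$ and $aA/16$. By Chernoff's bound, with probability tending to one, every square of this size has at least $cm_QA$ baselines in each interval. Then (10) gives $m_QA^2\le C\log^2n$, a contradiction. So $|D|<A$ on $I\times\mathcal S$, and (12) completes the proof. ∎

### A.4. Proof of Theorem 3

**Part (a).** We have $|\widehat T_i-T_i|\le|\widehat B_i-B_i|\le2L$, and so

$$|w(\widehat T_i)-w(T_i)|\le Cw(T_i)|\widehat B_i-B_i|.$$

The minima defining $\nu_j$ and $\widehat\nu_j$ are attained in $[-L,L]$. On the event (9), inequality (13) with $q=1$ therefore gives

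$$|\widehat\mu_j-\mu_j|+|\widehat\nu_j-\nu_j|\le C\|\widehat B-B\|_1=o(\delta_n\log^2n),$$

which proves the claim.

**Part (b).** We use priors with matching moments, a device of Lepski et al. (1999). Let $x_0=(p+2)^{-1/2}$. Let $(X_{i1},X_{i2})$ be uniform on the three points

$$x_0(-1,1),\qquad x_0(0,-2),\qquad x_0(1,1),$$

labelled $k_i=0,1,2$. Let the other coordinates be independent and uniform on $\{\pm x_0\}$, with zero slopes. Then (C2) holds.

Take a dyadic $h\asymp n^{-1/(2s+2)}$, $K=\lceil\log n\rceil$ and $\varepsilon=c_1h^s/K$. Let $\varphi$ be as in A.3. Let $\varphi^\circ:\mathcal S\to[0,1]$ be smooth, supported in $(1/4,3/4)^2$, and equal to one on a smaller square. Fix a small $\gamma\in(0,1/4)$. Given integers $N_Q\in\{0,\dots,K\}$ indexed by the squares of side $h$, define for $u\in Q$

$$\alpha(u)=\pi\varepsilon N_Q\varphi_Q(u),\qquad\Psi_{k,u}(x)=x+k\gamma\varepsilon\varphi_Q^\circ(u)\sin(x/\varepsilon).$$

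For $\zeta\in\mathbb R$, consider the plane that takes the value $\Psi_{k,u}(\zeta+k\alpha(u))$ at the $k$th point. Put $S=\gamma\varepsilon\varphi_Q^\circ(u)\sin(\zeta/\varepsilon)$. Since $\alpha=\pi\varepsilon N_Q$ wherever $\varphi_Q^\circ\ne0$, the intercept and slopes of this plane are

$$t=\zeta+\alpha+\frac{2+(-1)^{N_Q}}3S,\qquad g_1=\frac{\alpha+S}{x_0},\qquad g_2=\frac{1-(-1)^{N_Q}}{3x_0}S.\tag{14}$$

Solving the first equation for $\zeta$ gives

$$S=\varepsilon H\big(t/\varepsilon-\pi N_Q,\ \gamma\varphi_Q^\circ(u)\big).$$

Here $H$ is one of two fixed smooth functions, periodic in the first argument, with $H(\cdot,0)=0$. Hence $|\partial_tg|\le C\gamma$, and the spatial derivatives of $g$ of order $k\le\lceil s\rceil$ are at most $CK\varepsilon h^{-k}$. So $g\in\mathcal G$ for small $\gamma$ and $c_1$.

Generate the baselines from independent standard normal $\zeta_i$ through (14). The maps $\Psi_{k,u}$ are bijections that do not depend on $N_Q$. Given the covariates, the data are thus equivalent to the variables $\zeta_i+k_i\alpha(u_i)$. In the square $Q$ their mean is $N_Q/K$ times a known vector. Its squared norm is at most $nh^2(2\pi\varepsilon K)^2\le1$ for small $c_1$.

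Draw the $N_Q$ independently from the binomial$(K,1/2)$ law, conditioned to be even under one prior and odd under the other. The two laws have the same moments of orders below $K$, because $\sum_N(-1)^N\binom KN N^k=0$ for $k<K$.

In each square, the problem reduces to two mixtures of $N(x,1)$ laws with $x\in[0,1]$. Expanding their likelihood ratios with respect to $N(0,1)$ in Hermite polynomials bounds their total variation distance by

$$\Big(\sum_{k\ge K}1/k!\Big)^{1/2}=o(1/n).$$

Summing over the squares, the two mixtures of the whole sample are at distance $o(1)$.

Under the even prior, $g_2\equiv0$. Under the odd prior, with probability tending to one, a fixed fraction of the sites have $|T_i|\le2$ and $B_{i2}\ge c\varepsilon$, and another fixed fraction have $|T_i|\le2$ and $B_{i2}\le-c\varepsilon$. Then $\nu_2\ge c\varepsilon\asymp\delta_n/\log n$, which proves the claim. ∎

### A.5. Proof of Theorem 4

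**Concentration.** Condition on the baselines. For fixed $(t,b,\ell)$ put

$$j_i=EW_i=E\sigma_iX_i,\qquad\xi_i=W_i-j_i,\qquad M_Q=\sum_{i\in Q}j_i,$$

where the second expression for $j_i$ uses $EX_i=0$. Summing over squares of side $\ell$,

$$U_\ell=\sum_Q|M_Q|^2-\sum_i|j_i|^2+2\sum_Q\sum_{i\in Q}\xi_i^T(M_Q-j_i)+\sum_Q\sum_{i,k\in Q,\ i\ne k}\xi_i^T\xi_k.\tag{15}$$

We use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $x_1,\dots,x_n$ are independent, centred and bounded by 2, and the matrix $\Gamma$ has zero diagonal, then

$$P(|x^T\Gamma x|>y\|\Gamma\|_F)\le2e^{-cy}\qquad\text{for }y\ge1.$$

For each coordinate of the last term of (15), $\|\Gamma\|_F\le n\ell$. That term is thus at most $n\ell\log^2n$ in absolute value, except with probability $Ce^{-c\log^2n}$.

By Hoeffding's inequality, with an exceptional probability of the same form, the third term is bounded in absolute value by

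$$\log n\,\Big\{2n\ell^2\Big(\sum_Q|M_Q|^2+\sum_i|j_i|^2\Big)\Big\}^{1/2}\le\frac12\sum_Q|M_Q|^2+\frac12\sum_i|j_i|^2+n\ell^2\log^2n.$$

There are only polynomially many triples $(t,b,\ell)$ with $t\in\mathcal T$, $b\in n^{-4}\mathbb Z^p$ and $|b|\le2L$. With probability at least $1-n^{-2}$, both bounds hold for all of them. We work on this event, where in particular

$$U_\ell(t,b)\ge\frac12\sum_Q|M_Q|^2-\frac32\sum_i|j_i|^2-2n\ell\log^2n.\tag{16}$$

**Level.** Let $g=g_0\in\mathcal G_0$ and $b=[g_0(t)]$. By Lemma 2, $j_i\ne0$ requires $|T_i-t|\le Cn^{-4}$. For each $i$, this happens for at most one $t\in\mathcal T$. So for all but at most $n$ values of $t$, every $j_i$ vanishes and only the last term of (15) remains. Those planes are not excluded, and the test accepts.

**Power.** Suppose that $\Delta_n\ge r_n\log^2n$, and fix any $g_0\in\mathcal G_0$. Put

$$d_i=|B_i-g_0(T_i)|\le 2L,\qquad d=\frac1n\sum_iw(T_i)d_i\ge r_n\log^2n,\qquad A=\frac d{8+4L}.$$

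For $t\in\mathcal T$ let $b=[g_0(t)]$, and let $\mathcal W_t$ be the family given by Lemma 3 for $D=b-g(t,\cdot)$. Define

$$N_Q=\#\{i\in Q:|T_i-t|\le aR_Q/4\},\qquad F(t)=\sum_{Q\in\mathcal W_t}N_Q,\qquad G(t)=\sum_i|j_i|^2.$$

Write $\langle F\rangle=n^{-2}\sum_{t\in\mathcal T}w(t)F(t)$, and similarly for other functions. Note that $\langle1\rangle\le C$.

We first find many $t$ at which $F(t)$ is large. If $d_i\ge4A$ and $|t-T_i|\le ad_i/8$, then

$$|D(u_i)|\ge d_i-2|t-T_i|-Cn^{-4}\ge d_i/2,$$

so site $i$ is counted in $F(t)$. Sites with $d_i<4A$ contribute at most $d/2$ to $d$, and sites with $|T_i|>n/2$ contribute at most $Cn^{-2}$. Hence $\langle F\rangle\ge cnd$.

On the other hand, $Y_i-t-X_i^Tb=T_i-t+X_i^T(B_i-b)$. So $j_i\ne0$ requires

$$|T_i-t|\le|B_i-b|\le d_i+\kappa|T_i-t|+Cn^{-4}.$$

Since $|j_i|\le1$, this gives $\langle G\rangle\le C\sum_iw(T_i)(d_i+n^{-2})\le Cnd$.

For a small constant $c_2$, the set

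$$\mathcal T^*=\{t\in\mathcal T:F(t)\ge c_2(G(t)+nd)\}$$

therefore carries at least half of $\langle F\rangle$. As $F\le n$ and $w\le1$, we obtain $\#\mathcal T^*\ge cn^2d>n$.

It remains to show that $(t,b)$ is excluded for each $t\in\mathcal T^*$. Taking expectations in (8) and using (7) gives $e_Q^TM_Q\ge a^2N_Q$ for every $Q\in\mathcal W_t$. Some side length $\ell\ge cA\ge n^{-1/2}$ accounts for at least $cF(t)/\log n$ of $F(t)$. By Lemma 3(ii) and the Cauchy–Schwarz inequality,

$$\sum_{Q\text{ of side }\ell}|M_Q|^2\ge\frac{c\,F(t)^2\,\ell\,d^{1/s}}{\log^2n}.$$

Now $F(t)^2\ge c\{n^2d^2+nd\,G(t)\}$ and $\ell\ge cd$. The right side is therefore at least

$$c\,\frac{nd^{2+1/s}}{\log^2n}\,\{n\ell+G(t)\}\ge c(\log n)^{2+2/s}\{n\ell+G(t)\}.$$

By (16), $U_\ell(t,b)>n\ell\log^2n$. Since $g_0$ was arbitrary, the test rejects. This proves (a).

**Part (b).** We follow Ingster's method (Ingster and Suslina, 2003). Let the $T_i$ be independent standard normal variables. Let $\psi$ be a smooth non-zero function supported in the interior of $\mathcal S$, with $|\psi|\le1$, that is odd under reflection in the vertical midline. Take a dyadic $h\asymp n^{-1/(2s+1)}$ and $r=c_1h^s$. We compare $g=0$ with

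$$g(t,u)=r\sum_Q\eta_Q\psi_Q(u)\,e_1,$$

where the $\eta_Q$ are independent random signs indexed by the squares of side $h$. These functions belong to $\mathcal G$ for small $c_1$.

Given the covariates, the likelihood ratio of the mixture has second moment

$$\prod_Q\cosh\Big(r^2\sum_{i\in Q}X_{i1}^2\psi_Q(u_i)^2\Big)\le\exp(r^4n^2h^2/2)\le\exp(Cc_1^4).$$

For small $c_1$, the mixture is within $1/2$ of the null law in total variation.

It remains to bound $\Delta_n$ from below under each alternative. Let $v_i=\mathrm{sign}(B_{i1})$, so that $\sum_iv_i=0$ by symmetry. Writing $g_{01}$ for the first coordinate of $g_0$,

$$\Delta_n\ge\frac1n\sum_iw(T_i)|B_{i1}|-\sup_{g_0\in\mathcal G_0}\Big|\frac1n\sum_iv_iw(T_i)g_{01}(T_i)\Big|.$$

The first term is at least $cr$ with probability tending to one. The function $wg_{01}$ vanishes at infinity and satisfies $|(wg_{01})'|\le Cw$ almost everywhere. So the supremum is at most

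$$C\int w(t)\Big|\frac1n\sum_iv_i\mathbf 1\{T_i>t\}\Big|\,dt,$$

whose expectation is at most $Cn^{-1/2}=o(r)$. Thus $\Delta_n\ge cr_n$ with probability tending to one, uniformly in the signs. The two error probabilities sum to at least $1/2-o(1)$. ∎
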